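# Hubs and the Threshold for Partitioning Random Graphs into Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a planted partition into $q=n^{\chi}$ classes from a sparse random graph with a general degree distribution. Let $\rho$ be the branching factor of the graph and $\lambda$ the planted share of its edges. If $\rho\lambda^{\gamma}>1$, a polynomial time algorithm that is not told the expected degrees recovers a constant fraction of the partition. If $\rho\lambda^{\gamma}<1$, all polynomials of degree up to a small power of $n$ fail. Here $\gamma=\min\{2,(1-b)/\chi\}$, and $b$ is given by an explicit min-max formula in the degree sequence. Thus a vanishing fraction of high degree vertices can move the threshold. For a power law with exponent $\tau>3$, the threshold lies below the Kesten–Stigum bound precisely when $\chi>(\tau-3)/(2\tau-4)$. With unlimited running time the threshold is $\rho\lambda=1$.

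## 1 Introduction

Large networks tend to have heavy-tailed degree distributions. Coja-Oghlan and Lanka [5] showed that this need not prevent partitioning. If the average degree is a large constant, a spectral method recovers most of a planted partition into a bounded number of classes, without knowing the expected degrees. Their method scales the vertices of high degree, the *hubs*, down so that they do no harm. They also point out that one cannot simply delete the hubs, because too much of the graph may be lost.

This raises the question of how the degree distribution affects the amount of signal that an efficient algorithm needs. For two classes the known threshold is the *Kesten–Stigum bound* [7, 8], which sees the degree distribution only through its first two moments. If these are finite, the hubs play no part in it.

However, large networks also tend to have many classes, and the standard benchmark for partitioning heuristics [12] combines many classes with a power law. We determine the threshold for polynomially many classes and a general degree sequence. The answer depends on the whole upper tail of that sequence. The hubs of a class can recognize each other when ordinary vertices cannot. They can then recognize somewhat lighter vertices, and so on, until a constant fraction of the class is found. The threshold is set by the hardest step of this descent, and we prove a matching lower bound for low-degree polynomials.

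Section 2 states the results and Section 3 discusses earlier work. The algorithm is analyzed in Section 4, and the lower bounds are proved in Section 5.

## 2 The random graph model and the main results

Let $V=\{1,\dots,n\}$, with weights $w_1\ge\dots\ge w_n>0$ and total weight $Z=\sum_u w_u$. Each vertex $u$ receives an independent uniform label $\sigma_u\in[q]$. The planted classes are $V_a=\{u:\sigma_u=a\}$, and their expected size is $s=n/q$. Put

$$\omega(a,a')=q\mathbf 1_{a=a'}-1,\qquad \omega_{uv}=\omega(\sigma_u,\sigma_v),\qquad p_{uv}=\frac{w_uw_v}{Z},\qquad \mu_{uv}=p_{uv}(1+\lambda\omega_{uv}).$$

Given the labels, the multigraph $G$ has independently $Y_{uv}\sim\mathrm{Po}(\mu_{uv})$ edges between distinct vertices $u,v$, and $\mathrm{Po}(\mu_{uu}/2)$ loops at $u$. This is the model of [5] with the density matrix $\phi_{aa'}=1-\lambda+\lambda q\mathbf 1_{a=a'}$, in the Poisson form of [11]. Vertex $u$ has expected degree about $w_u$. A share $\lambda$ of its edges is planted inside its class, and the other edges ignore the partition.

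We fix $\lambda,\chi,\varepsilon\in(0,1)$ and assume the following as $n\to\infty$.

1. $q=n^{\chi+o(1)}$.
2. $\varepsilon\le w_u\le s^{1-\varepsilon}$ for all $u$.
3. The empirical distribution of the weights converges to that of a random variable $W$. Moreover, $Z/n\to\mathbf E W<\infty$ and $\sum_u w_u^2/Z\to\rho:=\mathbf EW^2/\mathbf EW\in(0,\infty]$.

The second assumption corresponds to the one in [5], with the class size in place of $n$.

For $\kappa\in\{1,\frac12,\frac13,\dots\}$ define the *bottleneck* of the weight sequence by

$$\beta_\kappa=\min_{\kappa q\le j\le n}\ \max_{\kappa q\le i\le j}\ \frac iq\,w_iw_j .\tag{1}$$

A class has about $i/q$ of the $i$ heaviest vertices. So the inner maximum is roughly $w_j$ times the total weight of the vertices of rank at most $j$ in a typical class. We assume that the limits $b_\kappa=\lim\ln\beta_\kappa/\ln n$ exist, which always holds along a subsequence. Set

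$$b=\sup_\kappa b_\kappa,\qquad \gamma=\min\Big\{2,\ \frac{1-b}{\chi}\Big\}.$$

We have $\beta_\kappa\ge\kappa\varepsilon^2$, and the choice $j=n$ gives $\beta_\kappa=O(s)$. Hence $0\le b\le1-\chi$ and $1\le\gamma\le2$.

The *overlap* of $\hat\sigma:V\to[q]$ is the maximum, over permutations $\pi$ of $[q]$, of the fraction of vertices with $\hat\sigma_u=\pi(\sigma_u)$. An algorithm achieves *weak recovery* if the expected overlap of its output is bounded away from zero.

**Theorem 1.** *If $\rho\lambda^\gamma>1$, then a randomized polynomial time algorithm with input $(G,q)$ achieves weak recovery.*

The algorithm contains a few constants that depend on the limiting parameters. It uses neither the weights nor the order of the vertices.

For the converse we use the low-degree framework [17]. Let

$$\mathrm{Corr}_D(u,v)=\sup_f\frac{\mathbf E[f(Y)\,\omega_{uv}]}{\sqrt{\mathbf E[f(Y)^2]\,\mathbf E[\omega_{uv}^2]}},$$

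where $f$ ranges over the polynomials of degree at most $D$ in the edge multiplicities. The coefficients may depend on all the weights. For $D=\infty$ we allow all square integrable $f$. Let $\mathrm{Corr}_D^2$ be the average of $\mathrm{Corr}_D(u,v)^2$ over the pairs $u\ne v$.

**Theorem 2.** *If $\rho\lambda^\gamma<1$, then there is $\delta>0$ such that $\mathrm{Corr}_D^2\to0$ for $D=n^\delta$.*

Lower bounds of this kind are the standard evidence of hardness for planted problems, although they do not exclude every polynomial time algorithm. The next result shows that for $\rho\lambda>1$ the obstacle is not a lack of information.

**Theorem 3.** *If $\rho\lambda>1$, then weak recovery is possible in time $e^{o(s)}$. If $\rho\lambda<1$, then $\mathrm{Corr}^2_\infty\to0$ and weak recovery is impossible.*

**Corollary 4.** *Let $w_i=\min\{d\,(n/i)^{1/(\tau-1)},s^{1-\varepsilon}\}$, where $d>0$, $\tau>3$ and $\varepsilon<\min\{d,1/2\}$. Then Theorems 1 and 2 hold with*

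$$\rho=d\,\frac{\tau-2}{\tau-3},\qquad \gamma=\min\Big\{2,\ \frac{\tau-3+2\chi}{(\tau-1)\chi}\Big\}.$$

Indeed, both $iw_i$ and $iw_i^2$ increase for $i\ge\kappa q$, so that $\beta_\kappa=\Theta(s^{2/(\tau-1)})$. For $2<\tau\le3$ we have $\rho=\infty$, and Theorem 1 applies for all $d$ and $\lambda$.

The Kesten–Stigum bound is $\rho\lambda^2=1$. With bounded weights $b=0$, and one needs more than $\sqrt n$ classes to get below this bound. With a power law, $\chi>(\tau-3)/(2\tau-4)$ suffices. For $\tau=3.2$ this reads $\chi>1/12$, and the critical exponent tends to $0$ as $\tau\downarrow3$.

Deleting the $o(n)$ vertices of weight above $\ln n$ leaves $\rho$ unchanged but makes $b=0$. So it can move an instance from the range of Theorem 1 into that of Theorem 2. The intermediate weights matter as well. If $q$ vertices have weight $h=o(\sqrt s)$ and all others have weight $1$, the bottleneck has order $h$. A power law with $w_q=h$ has a bottleneck of order $h^2$.

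## 3 Related work

For equal weights and a bounded number of classes, Decelle, Krzakala, Moore and Zdeborová [6] predicted that efficient recovery begins at the Kesten–Stigum bound. Algorithms attaining it for two classes were given in [14, 15]. Gulikers, Lelarge and Massoulié [7, 8] established the threshold $\rho\lambda^2=1$ for two classes and bounded random weights.

The closest work is that of Chin, Mossel, Sohn and Wein [4], who treat equal weights and a growing number of classes. They give an algorithm above the Kesten–Stigum bound, and prove low-degree hardness below it for $q\ll\sqrt n$. They also discovered that the bound can be beaten for $q\gg\sqrt n$. They identified $\rho\lambda^{1/\chi}\approx1$ as a new threshold and asked whether it is the true one. Carpentier, Giraud and Verzelen [3] proved low-degree hardness below that threshold up to logarithmic factors. The case $b=0$ of Theorems 1 and 2 gives this threshold with its exact constant. The dependence on the degree sequence through (1), and the descent that attains it, appear to be new.

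Several ingredients come from elsewhere. Edge splitting and the comparison of large neighborhoods are used by Abbe and Sandon [1]. The condition $\rho\lambda>1$ is familiar from work on many classes with revealed labels [10] and on trees [13]. Passing through layers of hubs is a standard way to bound distances in power law graphs [16]. Above the Kesten–Stigum bound we count self-avoiding walks by color coding, as Hopkins and Steurer [9] do, and add a centering that works without the weights.

The lower bound builds on the method of Sohn and Wein [18], also used in [4], from which the recursion (7) and the restriction to "good" graphs are adapted. To reach the exact threshold we expose the labels above the bottleneck and interpolate between three estimates of the resulting coefficients.

## 4 The algorithm and its analysis

### 4.1 Notation and preliminaries

Write $\mathrm{Vol}(S)=\sum_{u\in S}w_u$. The letters $c,C$ denote positive constants that may change from line to line. "W.h.p." means with probability $1-o(1)$. We use the standard Bernstein and Chernoff bounds.

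**Fact 5.** *If $X$ has mean $\mu$ and is a sum of independent variables with values in $[0,B]$, then*
$$\Pr[|X-\mu|\ge t]\le2\exp\Big(-\frac{t^2}{2B(\mu+t/3)}\Big).$$
*For $X\sim\mathrm{Po}(\mu)$ the same holds with $B=1$, and also $\Pr[X\ge t]\le(e\mu/t)^t$.*

The algorithm begins by *splitting* the graph, using constants $\eta,\Delta,K$. Put each vertex into a set $R$ independently with probability $\eta$, and orient each edge at random. Assign each edge to the *main layer* with probability $1-2\eta$, to the *degree layer* with probability $\eta$, and otherwise to a uniformly chosen one of $4K+3$ *fresh layers*. Given the labels, the layers are independent. A fresh layer has independently $\mathrm{Po}(\eta'\mu_{uv})$ arcs from $u$ to $v$ for every ordered pair $(u,v)$, where $\eta'=\eta/(8K+6)$.

Let $d_u$ be the number of arcs from $u$ to $R$ in the degree layer. Call the vertices of
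$$L=\{u\notin R:d_u\le\Delta\}$$
*light*, and let $H$ be the undirected multigraph that the main layer induces on $L$. Put

$$\psi(w)=(1-\eta)\Pr[\mathrm{Po}(\eta^2w/2)\le\Delta],\qquad \rho_0=(1-2\eta)\frac{\mathbf E[W^2\psi(W)]}{\mathbf EW},\qquad \nu=\rho_0\lambda .$$

The number $\rho_0$ is finite, and it tends to $\rho$ if we let $\Delta\to\infty$ and then $\eta\to0$.

**Lemma 6.** *W.h.p. the following hold uniformly for all $a\in[q]$ and $u\in V$.*

1. *$|V_a|\le2s$, $\mathrm{Vol}(V_a)=(1\pm n^{-c})Z/q$ and $\mathrm{Vol}(V_a\cap R)=(1\pm n^{-c})\eta Z/q$.*
2. *$|V_a\cap\{1,\dots,i\}|\ge i/(2q)$ whenever $q\ln^2n\le i\le n$.*
3. *$w_u/\ln^2n\le d_u+1\le w_u\ln^2n$. In particular, light vertices have weight $O(\ln^2n)$.*
4. *$\sum_{v\in V_a\cap L}w_v^k=(1+o(1))\,s\,\mathbf E[W^k\psi(W)]$ for $k=0,\dots,8$.*

*Proof.* Items 1 and 2 follow from Fact 5, since $w_u\le s^{1-\varepsilon}$. Given item 1, the variable $d_u$ is Poisson with mean $(1\pm n^{-c})\eta^2w_u/2$, which yields item 3.

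For item 4, condition on $R$ and its labels. The vertices outside $R$ then belong to $V_a\cap L$ independently. The function $w^k\psi(w)$ is continuous and decays exponentially, so the conditional mean is w.h.p. as claimed. By item 3 we may discard the weights above $C\ln^2n$, and Fact 5 applies. $\square$

### 4.2 The algorithm

The algorithm compiles a list of candidate sets and then selects among them. Its constants are chosen in the order $\eta,\Delta,K,K',c_1$.

**Algorithm 7.**
*Input:* a multigraph $G$ and the number $q$. *Output:* a partition of $V$ into at most $q$ parts.

1. Split $G$ as above.
2. For every vertex $x$, and every sequence of at most $K$ pairs $(\ell_i,\vartheta_i)$ with integers $0\le\ell_i\le K\ln n$ and powers of two $\vartheta_i\in[n^{-2},1]$, start from $S=\{x\}$ and perform one round for each pair. Round $i$ uses four fresh layers reserved for it.
   - Let $U$ and $U'$ be the sets of light vertices that receive an arc from $S$ in the first and second layer, respectively.
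   - Let $B$ and $B'$ be the sets of vertices within distance $\ell_i$ of $U$ and $U'$ in $H$.
   - Replace $S$ by the set of all $u\in V$ that send at least $K+\vartheta_i(d_u+1)$ arcs to $B$ in the third layer, and at least that many arcs to $B'$ in the fourth.

   After the last round, add $S\cap L$ to the list.
3. For $u\in L$, let $g_u$ and $g'_u$ be the numbers of arcs from $u$ to $R$ in two further fresh layers, divided by $\eta\eta'$ and capped at $\ln^5n$. Let $\ell=\lceil K\ln n\rceil$. For each positive integer $Z'\le n^2$ and distinct $x,y\in L$, approximate
$$N_{xy}=\sum_{v_0,\dots,v_\ell}\ \prod_{i=1}^{\ell}\Big(H_{v_{i-1}v_i}-\frac{g_{v_{i-1}}g'_{v_i}}{Z'}\Big)$$
as described in Section 4.4. Here $H_{uv}$ is the edge multiplicity, and the sum is over distinct light vertices with $v_0=x$ and $v_\ell=y$. For each $x$, add all superlevel sets of the computed function of $y$ to the list.
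4. Discard the sets with more than $K's$ elements. While fewer than $q$ parts have been formed and the unused vertices of some listed set span at least $c_1s$ arcs of the last fresh layer, make these vertices a new part. Finally, distribute the unused vertices arbitrarily.

The running time is polynomial. Step 2 is the descent through the hubs, and the idea behind it is as follows.

Suppose that $S$ lies in one class and has volume $m$. The ball $B$ has volume about $m\rho_0^\ell$, of which about $m\nu^\ell$ lies in that class. So the class is overrepresented in $B$ by a factor $q\lambda^\ell$, and we may increase $\ell$ as long as this factor is large. A class member of weight $w$ has many neighbors in $B$ once $wm\nu^\ell\gg s$. The smallest product $wm$ met during the descent is the bottleneck (1). Eliminating $\ell$ from the two conditions gives the exponent $(1-b)/\chi$.

Say that a class is *hit* if some listed set of size at most $K's$ contains at least $s/K'$ of its vertices.

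**Proposition 8.** *If $\rho_0\lambda^{(1-b)/\chi}>1$ and $K,K'$ are large enough, then the expected number of classes hit in Step 2 is $\Omega(q)$.*

**Proposition 9.** *If $\rho_0\lambda^2>1$ and $K,K'$ are large enough, then the expected number of classes hit in Step 3 is $\Omega(q)$.*

**Lemma 10.** *Suppose that a list of $e^{o(s)}$ subsets of $L$ is computed without the last fresh layer, and hits $h$ classes. If $c_1$ is small enough, then w.h.p. Step 4 produces overlap at least $ch/q$.*

Theorem 1 follows from these three statements on choosing $\eta$ and $\Delta$ so that $\rho_0\lambda^\gamma>1$.

### 4.3 Proof of Proposition 8: the descent

Condition on the labels, on $R$ and on the degree layer, and assume the conclusions of Lemma 6. We consider the class $V_1$. Note that $\nu>1$, because $(1-b)/\chi\ge1$.

If $S\subseteq V_1$ has volume $m$, then $U$ contains each light vertex $v$ independently with probability
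$$1-\exp\big(-\eta' m w_v(1+\lambda\omega(1,\sigma_v))/Z\big).\tag{2}$$
This distribution depends on $S$ only through $m$, and it is monotone in $m$.

**Lemma 11.** *Suppose that $\nu>1$, and let $\delta>0$ be small enough. Let $\varepsilon/2\le m\le Cs$ and $q\lambda^\ell\ge n^{5\delta}$, and put $A=m\nu^\ell/s$. Draw $U,U'$ according to (2), independently of each other and of $H$. Let $B,B'$ be their neighborhoods of radius $\ell$ in $H$.*

1. *With probability at least $\max\{c,1-C/m\}$, both $B\cap V_1$ and $B'\cap V_1$ have volume at least $cs\min\{1,n^{-\delta}A\}$.*
2. *With probability at least $1-n^{-c}$, both $B$ and $B'$ have volume at most $n^{o(1)-5\delta}An$, and for every $a\ne1$,*
$$\min\{\mathrm{Vol}(B\cap V_a),\mathrm{Vol}(B'\cap V_a)\}\le n^{o(1)-5\delta}As .$$

*Proof.* For item 1, run a breadth first search from $U\cap V_1$ inside $V_1\cap L$. Let $y_j$ be the volume of level $j$. Suppose that the volume explored so far is at most $c_0s$, for a small constant $c_0$. By Cauchy–Schwarz and Lemma 6(4), the explored vertices have squared weights summing to at most $C\sqrt{c_0}\,s$.

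Each unexplored vertex $v$ joins the next level independently, with probability at least $x_v-x_v^2/2$ and at most $Cx_v$, where $x_v=(1-2\eta)\lambda qw_vy_j/Z$. By Lemma 6(4), $y_{j+1}$ has conditional mean at least $(\nu-C\sqrt{c_0})y_j$ and conditional variance $O(y_j)$. Put $\nu'=\nu-2C\sqrt{c_0}$. Chebyshev's inequality gives $y_{j+1}\ge\nu'y_j$ except with probability $O(1/y_j)$.

Since $\ell=O(\ln n)$, we can choose $c_0$ so that $\nu'>1$ and $(\nu'/\nu)^\ell\ge n^{-\delta}$. The failure probabilities then form a geometric series. Hence, except with probability $O(1/y_0)$, the search reaches volume $\min\{c_0s,n^{-\delta}y_0\nu^\ell\}$ within $\ell$ steps.

The initial volume $y_0$ has mean $\Theta(m)$ and variance $O(m)$. For bounded $m$, it exceeds any given constant with probability $\Omega(1)$, by the Poisson approximation. This proves the claim for $B$. The claim for both balls follows from the union bound for large $m$. For bounded $m$ it follows from Jensen's inequality, since $B$ and $B'$ are independent and identically distributed given $H$.

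For item 2, run the search from $U$ in all of $H$. Now let $y_j(a)$ be the volume of level $j$ in $V_a$, and $y_j=\sum_ay_j(a)$. We have $\mathbf Ey_0=O(m)$ and $\mathbf Ey_0(a)=O(m/q)$ for $a\ne1$. By Lemma 6(4), the means conditional on the first $j$ steps satisfy

$$\mathbf E\,y_{j+1}(a)\le(1+o(1))\Big(\nu y_j(a)+\frac{\rho_0-\nu}{q}\,y_j\Big),\qquad \mathbf E\,y_{j+1}\le(1+o(1))\rho_0y_j.\tag{3}$$

These volumes are sums of independent terms of size $O(\ln^2n)$. By Fact 5, except with superpolynomially small probability, each is at most $1+1/\ln n$ times its conditional mean plus $\ln^5n$. Therefore $y_j\le n^{o(1)}m\rho_0^j$ for $j\le\ell$. This gives the bound on $\mathrm{Vol}(B)$, because $m\rho_0^\ell=An/(q\lambda^\ell)$.

Let $\ell_0\ge0$ be the least integer with $m\nu^{\ell_0}\ge n^{5\delta}$. Call a class $V_a$ with $a\ne1$ *early* for $U$ if it has a vertex at distance less than $\ell_0$ from $U$. If $V_a$ is not early, the same recursion gives

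$$\mathrm{Vol}(B\cap V_a)\le n^{o(1)}\big(\nu^{\ell-\ell_0}+m\rho_0^\ell/q\big)\le n^{o(1)-5\delta}As.$$

It remains to show that no class is early for both $U$ and $U'$. We may assume $\ell_0>0$, and then $m\rho_0^{\ell_0}=n^{O(\delta)}$. If $V_a$ is early for both, there are two possibilities. Either two disjoint paths of length less than $\ell_0$ lead from $U$ and from $U'$ to $V_a$, or a path of length less than $2\ell_0$ joins $U$ to $U'$.

Expected numbers of paths, weighted by their last vertex, also obey (3). Moreover, $\Pr[v\in U']\le Cmw_v/s$. So the total probability of these events is at most

$$n^{o(1)}\Big(q\big(m\rho_0^{\ell_0}/q\big)^2+m^2\rho_0^{2\ell_0}/s\Big)=n^{O(\delta)}\Big(\frac1q+\frac1s\Big)\le n^{-c}.\qquad\square$$

**One round.** Let $K\ge3/\delta$. Suppose that $B,B'$ satisfy the conclusions of Lemma 11, that $A\le\nu n^\delta$, and that $\vartheta$ is within a factor two of $n^{-3\delta}A$. We claim that w.h.p. the new set $S$ has the following properties.

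- (a) $S\subseteq V_1$.
- (b) $S$ contains every $u\in V_1$ with $w_u\ge n^{2\delta}/A$.
- (c) If $A\ge n^\delta$, then $|S\cap L|\ge cs$.

The number of arcs from $u$ to $B$ is Poisson with mean
$$\frac{\eta'w_u}{Z}\Big((1-\lambda)\mathrm{Vol}(B)+\lambda q\,\mathrm{Vol}(B\cap V_{\sigma_u})\Big).$$
By Lemma 6(3), the acceptance threshold for $u$ is $K+n^{o(1)-3\delta}Aw_u$.

If $u\notin V_1$, then for one of the two balls the mean is at most $n^{o(1)-5\delta}Aw_u$. By Fact 5, $u$ is accepted with probability at most $(en^{-\delta})^K=o(1/n)$. This proves (a).

If $u\in V_1$, both means are at least $cn^{-\delta}Aw_u$, and Fact 5 gives (b). If moreover $A\ge n^\delta$ and $u$ is light, then the means are at least $c$ and the threshold is at most $K+1$. Such vertices are thus accepted independently with probability $\Omega(1)$, which proves (c).

**The sequence of rounds.** Choose $\kappa$ with $\rho_0\lambda^{(1-b_\kappa)/\chi}>1$. Write $\beta=\beta_\kappa$, $i_0=\lceil\kappa q\rceil$ and $t=(1-b_\kappa)/\chi-1$. Then $s/\beta=q^{t+o(1)}$ and $t\ln(1/\lambda)<\ln\nu$. So for small $\delta$, the least integer $\ell^*$ with
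$$\nu^{\ell^*}\ge n^{4\delta}s/\beta$$
satisfies $q\lambda^{\ell^*}\ge n^{5\delta}$.

Suppose that $V_1$ contains a vertex $x\le i_0$. We follow the run that starts from $x$ and makes the following choices. If the current set has volume $m$, it takes the least $\ell$ for which $A=m\nu^\ell/s\ge n^\delta$, or $\ell^*$ if that is smaller. Then $A\le\nu n^\delta$, and it takes $\vartheta$ as above. It stops after the first round with $A\ge n^\delta$.

Consider a round with $A<n^\delta$ and $m\ge w_{i_0}$. We show that (b) makes the volume grow by a factor of at least $n^{2\delta}/4$. In particular, the inequality $m\ge w_{i_0}$, which holds initially, is preserved.

In this round $\ell=\ell^*$, so $A\ge n^{4\delta}m/\beta$. By (b), the new set contains all vertices of $V_1$ of weight at least
$$h=n^{-2\delta}\beta/m\ \ge\ n^{2\delta}/A\ >\ n^\delta\ >\ w_n.$$
Taking $j=i_0$ in (1) gives $\beta\le w_{i_0}^2\le w_{i_0}m$, so $h<w_{i_0}$. Hence the first index $j$ with $w_j<h$ exists and exceeds $i_0$.

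By (1), there is $i\in[i_0,j]$ with $iw_i/q\ge\beta/w_j>n^{2\delta}m$. Put $i'=\min\{i,j-1\}$. Then $w_{i'}\ge h$ and $i'w_{i'}/q\ge n^{2\delta}m/2$. Since $w_{i'}\le m$, we also have $i'\ge n^{2\delta}q/2$. By Lemma 6(2), the new volume is at least $i'w_{i'}/(2q)\ge n^{2\delta}m/4$.

As volumes in $V_1$ are $O(s)$, the run stops within $K$ rounds. By (a) and (c), it hits $V_1$, provided that the balls in all its rounds satisfy the conclusions of Lemma 11.

In the first round they do so with probability $\Omega(1)$. In later rounds $m\ge2n^\delta$, but $m$ and $\ell$ depend on $H$. To handle this, use the monotonicity of (2) to place $U$ and $U'$ between the random sets for the two powers of two nearest to $m$. This changes the conclusions of Lemma 11 only by constant factors.

Given $H$ and the earlier rounds, the failure probability is therefore at most a sum of $O(\ln^2n)$ failure probabilities given $H$. There is one for each admissible $\ell$ and each power of two in $[n^\delta,Cs]$. By Lemma 11 this sum has expectation $o(1)$.

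Thus a class that contains a vertex $x\le i_0$ is hit with probability $\Omega(1)$. Each class contains such a vertex with probability at least $1-e^{-\kappa}$, and the proposition follows. $\square$

### 4.4 Proof of Proposition 9: counting paths

Here we condition only on $R$, its labels and the set $L$. We assume the parts of Lemma 6 that these determine, including item 4 summed over $a$. The labels of the light vertices are then independent. Each takes every value with probability $(1\pm n^{-c})/q$, because the logarithmic derivative of $x\mapsto\Pr[\mathrm{Po}(x)\le\Delta]$ lies in $[-1,0]$.

Take $Z'=\lceil Z/(1-2\eta)\rceil$, and put
$$\tilde p_{uv}=(1-2\eta)p_{uv},\qquad \rho_n=(1-2\eta)\sum_{u\in L}w_u^2/Z=\rho_0+o(1),\qquad \Lambda=(\rho_n\lambda)^\ell/s .$$
Choose $K$ so large that $(\rho_n\lambda^2)^\ell\ge n$. We claim that
$$\mathbf E[N_{xy}\mid\sigma_x=\sigma_y]\ge c_*\Lambda,\qquad \mathbf E[N_{xy}^2]\le C(w_xw_y)^6\Lambda^2/q\tag{4}$$
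for a constant $c_*>0$.

**The first moment.** Given the labels, $g_u$ and $g'_u$ have mean $(1\pm n^{-c})w_u$. The factors along a path are independent, and the factor of an edge $uv$ has mean $\tilde p_{uv}\lambda(\omega_{uv}+O(n^{-c}))$. So nearly unbiased estimates of the weights suffice, although they are not accurate.

For kernels on $[q]^2$ define $(F*F')(a,a')=q^{-1}\sum_{a''}F(a,a'')F'(a'',a')$. Let $\|F\|$ be the least value of $\xi+\xi'$ over $\xi,\xi'\ge0$ with $|F(a,a')|\le\xi q\mathbf 1_{a=a'}+\xi'$ for all $a,a'$. This norm is submultiplicative, $\|\omega\|\le2$, and $\omega*\omega=\omega$. Expanding the product shows that a product of at most $\ell$ kernels, each within $O(n^{-c})$ of $\omega$, is within $O(\ell n^{-c})$ of $\omega$. The deviation of the labels from uniformity can be absorbed into these kernels.

Consequently, given $\sigma_x=\sigma_y$, a path contributes $(1+o(1))q\lambda^\ell\prod\tilde p_{uv}$. The sum of $\prod\tilde p_{uv}$ over all paths is $(1+o(1))\tilde p_{xy}\rho_n^{\ell-1}$. This proves the first part of (4).

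**The second moment.** Consider two paths $P,P'$ from $x$ to $y$ that share $k$ edges. Let $r$ be the cycle rank of their union. Then $P'$ consists of $r$ excursions from $P$ and $r+1$ possibly trivial subpaths of $P$. The *shape* of the pair is determined by the lengths of the excursions and the positions of their ends on $P$. So there are at most $(\ell+1)^{3r}$ shapes.

Call $x$, $y$ and the ends of the excursions *junctions*. They cut the union into at most $3r+1$ segments. Each segment is either shared or belongs to just one path.

Condition on $\sigma_u,g_u,g'_u$ at all common vertices of the two paths. A shared edge $uv$ then contributes $(1\pm n^{-c})\tilde p_{uv}(1+\lambda\omega_{uv})$, since its variance dominates the product of the two means. An unshared segment with $j$ edges and ends $u,v$ contributes $\lambda^j\prod\tilde p$ times a kernel of norm at most $C(1+g_u+g_u')(1+g_v+g_v')$.

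A junction meets at most four segments, and $\mathbf E[(1+g_u+g'_u)^4\mid\sigma]\le Cw_u^4$. Averaging over the interior labels of a shared segment with $j$ edges gives $O(1+\lambda^j\omega)$. Thus the dependence of every segment on its end labels $a,a'$ is bounded by $C(1+q\mathbf 1_{a=a'})$. This expression averages to $O(1)$ for the segments of a spanning tree, and is $O(q)$ for the other $r$ segments. Hence the pair contributes at most
$$C^{r+1}q^r\lambda^{2\ell-2k}\prod_{uv\in P\cup P'}\tilde p_{uv}\prod_{u\text{ junction}}w_u^4 .$$

The union has $2\ell-k$ edges and $2\ell-k-r-1$ vertices other than $x,y$. Summing over these vertices with Lemma 6(4), we obtain
$$\mathbf E[N_{xy}^2]\le C(w_xw_y)^6\,\frac{\Lambda^2}{q}\sum_{\text{shapes}}s\,(C/s)^r(\rho_n\lambda^2)^{-k}.$$
For $r=0$ we have $k=\ell$, and the term is at most $1$. For $r=1$ the paths share just an initial and a final segment, so there are at most $k+1$ shapes for each $k$, and their sum is $O(1)$. The terms with $r\ge2$ sum to $o(1)$. This proves (4).

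**Computing the sums.** Color $L$ at random with $\ell+1$ colors. The sum over the paths with distinct colors can be computed in polynomial time by dynamic programming [2]. Dividing it by $(\ell+1)!/(\ell+1)^{\ell+1}\ge e^{-\ell-1}$ gives an unbiased estimate of $N_{xy}$. The sum of the absolute values of all path products has expectation at most $nC^\ell$, so w.h.p. it is polynomially bounded. Hence, for large $K'$, an average of $n^{K'}$ such estimates is w.h.p. within $n^{-2}=o(\Lambda)$ of $N_{xy}$ for all $x,y$.

Let $S_x$ be the set of $y$ whose computed value is at least $c_*\Lambda/3$. There are $\Omega(n)$ light vertices of weight at most some constant. For such a vertex $x$, (4) and Markov's inequality give $\mathbf E|S_x|=O(s)$, while the Paley–Zygmund inequality gives $\mathbf E|S_x\cap V_{\sigma_x}|=\Omega(s)$. Here we restrict to the event that the approximation succeeds and all classes have at most $2s$ elements.

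So, for large $K'$, the set $S_x$ hits the class of $x$ with probability $\Omega(1)$. Each class contains at most $2s$ vertices $x$, and the proposition follows. $\square$

### 4.5 Proof of Lemma 10

Condition on everything except the last fresh layer, and assume the conclusions of Lemma 6. For each class that is hit, fix a listed set that hits it. Their intersection has at least $s/K'$ vertices, and any two of these are adjacent in the last layer independently with probability at least $c/s$. For small $c_1$, a greedy matching in the intersection therefore has at least $2c_1s$ edges with probability $1-e^{-\Omega(s)}$.

If Step 4 stops with fewer than $q$ parts, it must have used at least $c_1s$ vertices of each of these matchings. In any case it forms at least $c_1h/K'$ parts.

Now let $S$ be a subset of a listed set of size at most $K's$, and suppose that $|S\cap V_a|\le c_2s$ for all $a$. Hölder's inequality and Lemma 6(4) give
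$$\mathrm{Vol}(S\cap V_a)^2\le|S\cap V_a|^{3/2}(Cs)^{1/2}\le C\sqrt{c_2}\,s\,|S\cap V_a|.$$
So the expected number of arcs inside $S$ is at most
$$\frac qZ\sum_a\mathrm{Vol}(S\cap V_a)^2+\frac{\mathrm{Vol}(S)^2}{Z}\le C\sqrt{c_2}\,K's+o(s).$$
If $c_2$ is small enough, Fact 5 shows that $S$ spans at least $c_1s$ arcs with probability at most $4^{-K's}$. There are at most $e^{o(s)}2^{K's}$ choices of $S$. Hence w.h.p. every part formed has more than $c_2s$ vertices in some class.

A class can serve at most $2/c_2$ disjoint parts in this way. Thus $\Omega(h)$ parts can be matched with distinct classes, and the overlap is $\Omega(h/q)$. $\square$

## 5 The lower bounds

### 5.1 Proof of Theorem 2: exposing the hubs

For $\gamma=1$ the theorem follows from Theorem 3, which is proved independently in Section 5.3. So assume $\gamma>1$, and choose $0<t<\gamma-1$ with $\rho\lambda^{1+t}<1$. Put
$$\zeta=\frac{1-b-\chi(1+t)}{2}>0,\qquad D=n^{\zeta/30}.$$

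Fix $\kappa\le1/4$. Write $\beta=\beta_\kappa$ and $i_0=\lceil\kappa q\rceil$, and let $j$ attain the minimum in (1). Then $w_i\le q\beta/(iw_j)$ for $i_0\le i\le j$. In particular $w_j^2\le\beta/\kappa$ and $j\le q\beta/\varepsilon^2=o(n)$. With $M=\beta\ln^2n/w_j$, we get for large $n$
$$q^{1+t}w_j(w_j+M)/Z\le n^{-\zeta}.\tag{5}$$

Expose the labels of the vertices $1,\dots,j-1$. Call a class *lost* if it contains a vertex $i<i_0$, or if its vertices in $[i_0,j)$ have volume greater than $M$. The total volume of $[i_0,j)$ is at most $q\beta(1+\ln n)/w_j=o(qM)$. So at most $2\kappa q$ classes are lost. Expose all members of the lost classes, with their labels.

Call the unexposed vertices *free*, and call the exposed vertices of the $q'\ge q/2$ remaining classes *pinned*. Free vertices have weight at most $w_j$, and their labels are independent and uniform on the remaining classes. Each class has pinned volume at most $M$.

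Let $\mathcal E$ be the set of pairs that consist of two distinct free vertices, or of a free and a pinned vertex. All other edge multiplicities are independent of the free labels, and we condition on them too. For $e\in\mathcal E$ we can write $\mu_e=p'_e(1+\lambda'\omega'_e)$, where
$$\omega'(a,a')=q'\mathbf 1_{a=a'}-1,\qquad p'_e=\Big(1-\lambda+\frac{\lambda q'}q\Big)p_e\le p_e,\qquad \lambda'=\frac{\lambda q'/q}{1-\lambda+\lambda q'/q}\le\lambda .$$

**Proposition 12.** *Under this conditioning, for all distinct free $x,y$ and all polynomials $f$ of degree at most $D$, we have $\mathbf E[f\omega'_{xy}]^2\le o(q)\,\mathbf E[f^2]$ uniformly.*

To deduce Theorem 2, let $x,y\ge j$ be distinct. If both are free, then $\omega_{xy}=(q/q')\omega'_{xy}+q/q'-1$. By the proposition, this event contributes $o(\sqrt{q\,\mathbf E f^2})$ to $\mathbf E[f\omega_{xy}]$.

The labels of $x,y$ are independent of the set of lost classes. So the complementary event $\mathcal B$ satisfies $\mathbf E[\omega_{xy}^2\mathbf 1_{\mathcal B}]\le2\kappa q+1$. Since $\mathbf E[\omega_{xy}^2]=q-1$, Cauchy–Schwarz gives $\mathrm{Corr}_D(x,y)\le\sqrt{2\kappa}+o(1)$. This covers all but $o(n^2)$ pairs. As $\kappa$ is arbitrary and $D$ does not depend on it, Theorem 2 follows. $\square$

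### 5.2 Proof of Proposition 12

We drop the primes. This is harmless, since (5) and $\rho\lambda^{1+t}<1$ persist when $q$ and $\lambda$ decrease, and we only use the upper bound $p_{uv}\le w_uw_v/Z$.

**Reduction to a sum over multigraphs.** Put $z_e=\lambda\omega_e$. The conditional mean $\mathbf E[f\mid\sigma]$ is a polynomial $\Phi(z)$ of degree at most $D$. For a multigraph $\alpha\in\mathbb N^{\mathcal E}$ define, in multi-index notation,
$$Q_\alpha=\mathbf E[(1+z)^\alpha],\qquad \mathbf E_\alpha[X]=\mathbf E[(1+z)^\alpha X]/Q_\alpha .$$

For independent Poisson variables with means $\mu$, Parseval's identity for the Charlier polynomials reads $\mathbf E_\mu f^2=\sum_\alpha\mu^\alpha(\partial_\mu^\alpha\mathbf E_\mu f)^2/\alpha!$. Substituting $\mu_e=p_e(1+z_e)$ and using Jensen's inequality, we obtain
$$\mathbf E[f^2]=\sum_\alpha\frac{\mathbf E[(1+z)^\alpha(\partial^\alpha\Phi)^2]}{\alpha!\,p^\alpha}\ \ge\ \sum_\alpha\frac{Q_\alpha\,\mathbf E_\alpha[\partial^\alpha\Phi]^2}{\alpha!\,p^\alpha}.\tag{6}$$

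Define numbers $c_\alpha$ recursively by
$$\mathbf E[\omega_{xy}z^\alpha]=\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}c_{\alpha'}\,\mathbf E_{\alpha'}[z^{\alpha-\alpha'}].\tag{7}$$
Then $\mathbf E[\omega_{xy}\Phi]=\sum_\alpha c_\alpha\mathbf E_\alpha[\partial^\alpha\Phi]/\alpha!$, as one checks on monomials. By (6) and Cauchy–Schwarz, it suffices to prove
$$\sum_{|\alpha|\le D}p^\alpha c_\alpha^2/Q_\alpha=o(q).\tag{8}$$

**The multigraphs that contribute.** Obtain $\bar\alpha$ from $\alpha$ by adding an extra edge $xy$ and regarding each edge to a pinned vertex as a *leg*. A leg is a half-edge at its free end that carries the label of its pinned end. So $\bar\alpha$ has only free vertices. Call $\alpha$ *good* if $\bar\alpha$ is connected and has minimum degree at least two, counting legs.

We show by induction on $|\alpha|$ that $c_\alpha=0$ unless $\alpha$ is good. Suppose first that $u$ has degree one in $\bar\alpha$. Averaging over $\sigma_u$ shows that the left side of (7) vanishes. If $u\in\{x,y\}$, no $\alpha'\le\alpha$ is good. Otherwise every good $\alpha'\le\alpha$ avoids $u$, and then $\mathbf E_{\alpha'}[z^{\alpha-\alpha'}]=0$. In both cases $c_\alpha=0$.

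Suppose next that $\bar\alpha$ is disconnected, and let $\bar\alpha_1$ be the component of $xy$. Every good $\alpha'\le\alpha$ satisfies $\alpha'\le\alpha_1$. Multiplying (7) for $\alpha_1$ by $\mathbf E[z^{\alpha-\alpha_1}]$ and subtracting it from (7) for $\alpha$ gives $c_\alpha=0$.

Now let $\alpha$ be good. Let $r$ be the cycle rank of $\bar\alpha$, let $m$ be its number of legs, and put $k=r+m\ge1$. Then
$$\sum_u(\deg_{\bar\alpha}u-2)=2r+m-2.\tag{9}$$
Call $x$, $y$ and the vertices of degree at least three *branch vertices*. By (9), their number $v$ is at most $2k$. They cut $\alpha$ into paths, which we call *threads*. There are $v+r-2$ threads with both ends at branch vertices, possibly the same one, and $m$ threads that end in a leg. So the number of threads lies between $k$ and $3k$.

The numbers $c_\alpha$ and $Q_\alpha$ depend only on the isomorphism type of $\bar\alpha$, with the edge $xy$ marked, and on the labels of the legs. Write $\mathrm{av}$ for the average over independent uniform leg labels. Let $\Gamma=(CD)^7$ for a large constant $C$.

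**Lemma 13.** *If $\alpha$ is good and $|\alpha|\le D$, then $Q_\alpha\ge\Gamma^{-k}$ and*
$$|c_\alpha|\le\Gamma^kq\,Q_\alpha,\qquad |c_\alpha|\le\Gamma^k\lambda^{|\alpha|}q^k,\qquad \mathrm{av}\,|c_\alpha|\le\Gamma^k\lambda^{|\alpha|}q^r .$$

*Proof.* Regard parallel edges as distinct, which accounts for the binomial coefficients in (7). Unrolling the recursion expresses $c_\alpha$ as a signed sum of the products
$$\mathbf E[\omega_{xy}z^{\alpha_1}]\ \prod_{i=1}^{h-1}\mathbf E_{\alpha_i}[z^{\alpha_{i+1}-\alpha_i}]\tag{10}$$
over the chains $\alpha_1\subsetneq\dots\subsetneq\alpha_h=\alpha$ of good edge sets. Each $\alpha_i$ is a union of threads of $\alpha$. So there are at most $D^{3k}$ chains.

For a thread $\theta$ of length $l$, let $\omega_\theta$ be the value of $\omega$ at its end labels, and put $z_\theta=\lambda^l\omega_\theta$. Averaging over its interior labels turns $\prod_{e\in\theta}z_e$ into $z_\theta$, and $\prod_{e\in\theta}(1+z_e)$ into $1+z_\theta$. We carry out this averaging before taking absolute values. Note that
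$$1+z_\theta\ge1-\lambda,\qquad |z_\theta|\le\frac{1+z_\theta}{1-\lambda}.$$

The first inequality gives $Q_\alpha\ge(1-\lambda)^{3k}$. By the second, up to a factor $(1-\lambda)^{-1}$ for each thread, the factors in (10) are bounded in absolute value by $qQ_{\alpha_1}$ and $Q_{\alpha_{i+1}}/Q_{\alpha_i}$. The product telescopes, which proves the first bound on $c_\alpha$.

For the second bound, use that $|\omega|\le q$ and that the average of $|\omega(a,a')|$ over either argument is at most $2$. Under $\mathbf E_{\alpha_i}$, the branch vertices that first appear in $\alpha_{i+1}$ have independent uniform labels. Since $\bar\alpha_{i+1}$ is connected, a forest of new threads attaches them to $\bar\alpha_i$. Bound $|\omega_\theta|$ by $q$ for all other new threads. Then average over the forest from its leaves, at a cost of $2$ per thread.

Treat the first factor of (10) in the same way, with a spanning tree of $\bar\alpha_1$. In total, the factor $q$ is paid once for each independent cycle and once for each leg. This proves the second bound.

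For the third bound, average over the leg labels in the reverse order of the chain. A leg that is new in $\alpha_{i+1}$ affects neither the measure $\mathbf E_{\alpha_i}$ nor the earlier factors. So averaging over its label replaces its factor $q$ by $2$, uniformly in the labels of the older legs. The same holds for the legs of $\alpha_1$. $\square$

Write $c_\alpha^2/Q_\alpha=|c_\alpha|\cdot|c_\alpha|^t\,(|c_\alpha|/Q_\alpha)^{1-t}\,Q_\alpha^{-t}$. Since $0<t<1$, Lemma 13 gives
$$\mathrm{av}\,\frac{c_\alpha^2}{Q_\alpha}\le\Gamma^{3k}\,q^{1-t}\,\lambda^{(1+t)|\alpha|}\,q^{r+tk}.\tag{11}$$

**The summation.** Fix $r$ and $m$. There are at most $(3D)^{7k}$ patterns in which the threads can join the branch vertices. For each pattern we sum $p^\alpha\lambda^{(1+t)|\alpha|}$ over the remaining choices.

- For a thread between $u$ and $u'$, the sum over its length and interior vertices is at most
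$$\frac{w_uw_{u'}}{Z}\sum_{l\ge1}(\rho+o(1))^{l-1}\lambda^{(1+t)l}\le\frac{Cw_uw_{u'}}{Z}.$$
- A thread from $u$ to a pinned vertex contributes at most $Cw_uqM/Z$. Indeed, each label has pinned volume at most $M$, so the weighted sum over the pinned end is at most $qM$ times the average over its label. This is the average taken in (11).
- The sum over a branch vertex other than $x,y$, of degree $d$, is $\sum_{u\text{ free}}w_u^d\le CZw_j^{d-2}$.
- If $x$ has degree $d$ in $\bar\alpha$, it contributes $w_x^{d-1}\le w_j^{d-1}$, and likewise for $y$.

By (9), the total exponent of $w_j$ is $2r+m$. The exponent of $Z$ is $(v-2)-(v+r-2)-m=-k$. Together with (11) and (5), this bounds the left side of (8) by
$$q^{1-t}\sum_{r+m\ge1}\Gamma^{4(r+m)}\Big(\frac{q^{1+t}w_j^2}{Z}\Big)^r\Big(\frac{q^{1+t}w_jM}{Z}\Big)^m\le q^{1-t}\sum_{k\ge1}(k+1)\big(\Gamma^4n^{-\zeta}\big)^k .$$
Since $\Gamma^4=O(n^{28\zeta/30})$, this is $o(q)$. $\square$

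### 5.3 Proof of Theorem 3

Suppose that $\rho\lambda>1$, and choose $\eta,\Delta$ so that $\nu>1$. Run a single round of Step 2 from every set $S$ of $\lceil sn^{-\delta}\rceil$ vertices. This yields a list of $e^{o(s)}$ sets. For a fixed such set inside a class, the least $\ell$ with $A\ge n^\delta$ satisfies $\nu^\ell=O(n^{2\delta})$. So $q\lambda^\ell\ge n^{5\delta}$ if $\delta$ is small. By Lemma 11 and properties (a) and (c), the class is hit with probability $\Omega(1)$. Lemma 10 now gives weak recovery.

Suppose that $\rho\lambda<1$. Write $Y=Y'+Y''$, where, given the labels, the two parts are independent Poisson multigraphs with means $\lambda qp_{uv}\mathbf 1_{\sigma_u=\sigma_v}$ and $(1-\lambda)p_{uv}$. Loops carry no information and are ignored. Fix a vertex $u$ with $w_u\le\sqrt{\ln n}$, which excludes only $o(n)$ vertices. Let $T$ be its component in $Y'$. Counting paths gives
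$$\mathbf E\,\mathrm{Vol}(T)\le w_u\sum_{l\ge0}(\rho\lambda+o(1))^l=O(w_u).$$

Given $Y'$, $Y''$ and the labels outside $T$, the common label of $T$ equals $a$ with probability proportional to
$$\exp\big(-\lambda q\,\mathrm{Vol}(T)\,\mathrm{Vol}(V_a\setminus T)/Z\big).$$
W.h.p. $\mathrm{Vol}(T)\le\ln n$ and $\mathrm{Vol}(V_a\setminus T)=(1\pm n^{-c})Z/q$ for all $a$. On this event, every label has conditional probability at most $2/q$.

Put $\pi_v=\Pr[\sigma_v=\sigma_u\mid Y]$, so that $\mathbf E\sum_v\pi_v\le s+1$. We treat separately the vertices in $T$, the vertices outside $T$, and the failure of the above event. This gives
$$\sum_v\mathbf E[\pi_v^2]=\mathbf E\sum_v\pi_v\mathbf 1_{\sigma_v=\sigma_u}\le O(\ln n)+\frac{2(s+1)}q+o(s)=o(s).$$
Since $\mathrm{Corr}_\infty(u,v)^2=\mathbf E[(q\pi_v-1)^2]/(q-1)\le2q\,\mathbf E[\pi_v^2]$, we conclude that $\mathrm{Corr}_\infty^2\to0$.

Finally, suppose that some algorithm achieves weak recovery. We may fix its random choices. Cut its parts into at most $2q$ pieces of size at most $\lceil s\rceil$, and let $f_{uv}$ indicate that $u$ and $v$ lie in the same piece. Then $\sum_{u\ne v}\mathbf E[f_{uv}^2]=O(ns)$. By convexity, the expected number of pairs that lie in the same piece and the same class is $\Omega(ns)$. Hence $\sum_{u\ne v}\mathbf E[f_{uv}\omega_{uv}]=\Omega(n^2)$. Cauchy–Schwarz now gives $\mathrm{Corr}_\infty^2=\Omega(1)$, a contradiction. $\square$
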